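# The Minimax Risk of Predicting Unseen Species with Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ draws from an unknown discrete distribution, we predict how many unseen symbols will occur $\mu$ or more times in $an$ further draws. Hao and Li proved a normalized mean-square error of $O(n^{-c/a})$ for $a\lesssim(\log n)/\mu$, and identified this range as the limit of prediction. We show that prediction is possible far beyond it: the minimax error vanishes if and only if $a=o(\mu+\log n)$. We also determine the minimax error up to absolute constant factors, simultaneously for all $a\ge2$ and $\mu\le a\sqrt n$. The answer is an explicit expression in a Laguerre polynomial, and an explicit linear estimator attains it. The same expression is sharp up to constants whenever $a-1$ is bounded below by a positive constant, and up to a power of $\log n$ for all $a\geq 1$.

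## 1 Introduction

Write $\Delta$ for the set of discrete distributions, and let $X^n$ and $Y^m$ be independent i.i.d. samples from an unknown $p\in\Delta$. Symbol $x$ occurs $N_x$ times in the first sample and $M_x$ times in the second. From $X^n$ alone, we wish to predict

$$U_\mu\triangleq\sum_x \mathbb 1_{N_x=0}\,\mathbb 1_{M_x\ge\mu}.$$

Let $\Phi_i$ be the number of symbols with $N_x=i$, and let $a\triangleq m/n$ be the *extrapolation ratio*.

The case $\mu=1$ is the unseen species problem of Fisher, Corbet and Williams [4]. The estimator $-\sum_i(-a)^i\Phi_i$ of Good and Toulmin [5] works for $a\le1$. Orlitsky, Suresh and Wu [10] showed that smoothing its coefficients extends the range to $a=o(\log n)$, and that no estimator goes further.

Hao and Li [6] took up general $\mu$. Since $0\le U_\mu\le m_\mu\triangleq m/\mu$, they used the *worst-case normalized mean-square error* (NMSE)

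$$\mathcal E^\mu_{n,a}(\hat U)\triangleq\sup_{p\in\Delta}\mathbb E_p\Big(\frac{\hat U-U_\mu}{m_\mu}\Big)^2,\qquad \mathcal E^*\triangleq\inf_{\hat U}\mathcal E^\mu_{n,a}(\hat U).$$

Their main theorem gives $\mathcal E^*\lesssim n^{-c_0/a}$ for $1\le a\le(c\log n)/\mu$, with unspecified constants $c$ and $c_0$. They paired it with a lower bound $n^{-c_0'/a}$, derived for $a\mu$ of order $\log n$, and concluded that prediction stops at $a\approx(\log n)/\mu$. That lower bound, however, tends to zero whenever $a=o(\log n)$. For growing $\mu$, it therefore leaves both the limit of prediction and the size of the error undetermined.

### 1.1 New results

Throughout, $n\ge16$, $a\ge1$, $m=an$ is an integer, and $1\le\mu\le m$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. Put

$$b\triangleq a+1,\qquad q\triangleq\frac ab,\qquad \tau\triangleq1+\frac1b\log\frac n{\log n},\qquad \Gamma\triangleq1+\min\Big\{\tau,\frac1{a-1}\Big\},$$

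where $1/0=\infty$. With $L_i$ the Laguerre polynomial of degree $i$, define

$$Z(t)\triangleq e^{-t}L_{\mu-1}(t),\qquad Q(t)\triangleq tZ'(t)^2+\mu Z(t)^2 .$$

The rate is

$$\Psi\triangleq q^{2\mu}\,\frac{\mu^2\,Q(\tau)}{\tau^{3/2}(\mu+\tau)^{5/2}}+\frac{q^\mu}{n}\min\Big\{\frac\mu a,\sqrt\mu\Big\}.$$

Our estimator has the form

$$\hat U_\mu\triangleq\sum_{i\ge1}s_i\Phi_i,\qquad s_i\triangleq bq^\mu\int_0^\infty W(t)L_{i-1}(bt)\,dt, \tag{1}$$

where $W$ is an explicit truncation of $Z$, given in Section 4. Once the coefficients are tabulated, it takes linear time to evaluate. The first theorem bounds its error.

**Theorem 1.** *If $\mu\le a\sqrt n$, then $\mathcal E^\mu_{n,a}(\hat U_\mu)\lesssim\Gamma^5\,\Psi$.*

The second theorem applies to every estimator.

**Theorem 2.** *If $\mu\le a\sqrt n$, then $\mathcal E^*\gtrsim\Psi$.*

For $a\ge2$ we have $\Gamma\le2$, so $\mathcal E^*\asymp\Psi$ uniformly in all three parameters. For $a\ge1+\eta$ with $\eta>0$, the constants depend only on $\eta$. As $a\downarrow1$, a gap of at most $O(\log^5n)$ remains, which we do not close. The condition $\mu\le a\sqrt n$ excludes only a degenerate range, in which $U_\mu=0$ with probability $1-O(ne^{-\sqrt n/2})$ for every $p$, by (4) below.

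The theorems locate the limit of prediction.

**Corollary 1.** *There are absolute constants $c,C>0$ such that*

$$c\,e^{-C(\mu+\log n)/a}\le\mathcal E^*\le C\,e^{-c(\mu+\log n)/a}.$$

*The upper bound holds for all $\mu$, and the lower bound for $\mu\le a\sqrt n$. As $n\to\infty$, with $a$ and $\mu$ depending arbitrarily on $n$:*

1. *$\mathcal E^*\to0$ if and only if $a=o(\mu+\log n)$.*
2. *For $\mu\le a\sqrt n$, the minimax mean-square error is $o\big((\sup_p\mathbb E_pU_\mu)^2\big)$ if and only if $a=o(\log n)$ and $\sup_p\mathbb E_pU_\mu\to\infty$.*

Part 2 shows that the longer range is not an effect of normalizing by $m_\mu$. On the scale of the largest possible mean of $U_\mu$, multiplicity still does not shorten the horizon $\log n$.

The rate simplifies in the following regimes.

**Corollary 2.** *In parts 1 and 2, let $a\ge1+\eta$ and $\mu\le a\sqrt n$, and allow the constants to depend on $\eta>0$.*

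1. *For fixed $\mu$, with constants depending also on $\mu$,*
$$\mathcal E^*\asymp\tau^{2\mu-5}\Big(\frac{\log n}n\Big)^{2/(a+1)}.$$
2. *Uniformly over $\mu\ge\tau$,*
$$\mathcal E^*\asymp\frac{q^{2\mu}}{\tau^2}\Big(\frac{\log n}n\Big)^{1/(a+1)}+\frac{q^\mu}{n}\min\Big\{\frac\mu a,\sqrt\mu\Big\}.$$
3. *If $a\ge1$ is fixed and $\mu/\tau\to\kappa\in(0,\infty)$, then*
$$\frac{\log(1/\mathcal E^*)}{\log n}\to\frac1b\min\Big\{1+I(\kappa)+2\kappa\log\frac1q,\ \ b+\kappa\log\frac1q\Big\},$$
*where $I(\kappa)\triangleq\vartheta-2\kappa\log\frac{1+\vartheta}{1-\vartheta}$ and $\vartheta\triangleq\sqrt{\max\{1-4\kappa,0\}}$.*

For example, take $a=\mu=\lceil(\log n)^{0.9}\rceil$, so that $a\mu$ is much larger than $\log n$. Part 2 gives $\mathcal E^*\asymp\tau^{-2}e^{-\tau}\to0$, with $\tau\sim(\log n)^{0.1}$.

### 1.2 Related Work

**Unseen species problem.** For general $\mu$, the bounds of [6] are the best we know of, and the survey [1] reports their range as optimal. More is known for $\mu=1$ and fixed $a>1$. Polyanskiy and Wu [11] found the rate $n^{-2/(a+1)}$ up to logarithmic factors. Eriksson [3] reduced the factor in the upper bound from $\log^4n$ to $(\log n)^{-2+1/(a+1)}$, and also gave bounds for growing $a$. The case $\mu=1$ of Corollary 2 has the factor $(\log n)^{-3+2/(a+1)}$.

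The preprint [11] prints $\log^{-2}n$ in its lower bound, which [3] regards as a misprint for $\log^{-4}n$. Our result is consistent with the latter only. At $a=\mu=1$, the exact rate $1/n$ is known [11] and is sharper than Theorem 1.

**Functional estimation.** The idea of truncating a Bessel integral to trade bias against variance comes from [10, 7], and is also the basis of [6]. Lower bounds from two Poisson mixtures are standard; see [11, 15]. Laguerre polynomials appear in such lower bounds in [8, 11, 12]. Our estimates of $Q$ use the classical energy method of Sonin [13, Ch. 7].

We add two steps. First, we truncate a second antiderivative of the integrand and impose one moment condition. Second, we build the least favorable perturbation from the same function $Z$. Both bounds then involve the single number $Q(\tau)$, so they match without any asymptotic expansion of $L_{\mu-1}$.

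**Outline.** Section 2 reduces the upper bound to two pointwise estimates. Section 3 represents the target through $Z$. Section 4 constructs the estimator and proves Theorem 1, and Section 5 derives the corollaries. The supplementary material proves the technical lemmas and Theorem 2.

## 2 MSE Bound and Poisson Comparison

For $t\ge1$, write

$$\alpha_t\triangleq\sqrt{Q(t)/t},\qquad \omega_t\triangleq\sqrt{1+\mu/t}.$$

We work with the unnormalized mean-square error (MSE) and the quantities

$$B\triangleq nbq^\mu\,\alpha_\tau\,\tau^{-3/2}\omega_\tau^{-5/2},\qquad V\triangleq\frac{nbq^\mu}{\mu}\min\Big\{1,\frac b{\sqrt\mu}\Big\}.$$

They satisfy $m_\mu^2\Psi\asymp B^2+V$. We often use

$$\tau\le\log n\le2b\tau,\qquad e^{-\mu/a}\le q^\mu\le e^{-\mu/b}. \tag{2}$$

**Size of the target.** Let $P_i(\lambda)\triangleq e^{-\lambda}\lambda^i/i!$. In the *Poisson model*, the counts $N_x\sim\mathrm{Poi}(\lambda_x)$ and $M_x\sim\mathrm{Poi}(a\lambda_x)$ are all independent, with $\lambda_x\triangleq np_x$. A symbol of intensity $\lambda$ is then counted by $U_\mu$ with probability

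$$h(\lambda)\triangleq e^{-\lambda}\Pr(\mathrm{Poi}(a\lambda)\ge\mu)=\sum_{j\ge\mu}q^jP_j(b\lambda).$$

We have $h(\lambda)/\lambda=b\sum_{j\ge\mu}q^jP_{j-1}(b\lambda)/j$. The probabilities in this sum total at most one, and each is $O(\mu^{-1/2})$. Since $\sum_{l\ge0}q^l=b$, it follows that

$$h(\lambda)\lesssim V\lambda/n. \tag{3}$$

With fixed sample sizes, given $N_x+M_x=j$, the chance that $N_x=0$ is $\binom mj/\binom{n+m}j\le q^j$. At most $(n+m)/\mu$ symbols have $N_x+M_x\ge\mu$. Therefore

$$\Pr(N_x=0,M_x\ge\mu)\le q^\mu,\qquad \mathbb EU_\mu\le2q^\mu m_\mu. \tag{4}$$

**Bias and variance.** For coefficients $(s_i)$ with $s_0=0$, define the bias function

$$e(\lambda)\triangleq h(\lambda)-\sum_is_iP_i(\lambda).$$

The next lemma passes from the Poisson model to fixed sample sizes at a constant multiplicative cost.

**Lemma 1.** *Let $\mu\le a\sqrt n$. Suppose that $|e(\lambda)|\le A\lambda/n$ for all $\lambda\geq 0$, and $s_i^2\le iA^2/n$ for all $i$. Then $\sum_is_i\Phi_i$ has MSE $O(A^2+V)$ for every $p$. Also, $\sup_p\mathbb E_pU_\mu\lesssim V$.*

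*Proof.* The error is $\sum_x\xi_x$, where $\xi_x\triangleq s_{N_x}-\mathbb 1_{N_x=0,M_x\ge\mu}$. List the symbols, and let $x_*$ be the first at which the cumulative mass exceeds $1/2$. The symbols before $x_*$ and those after it form two groups, each of mass at most $1/2$.

Consider a group of mass $\sigma\le1/2$, and a vector of first-sample counts on it with total $k\le n$. The ratio of its true probability to its Poisson probability is $P_{n-k}(n(1-\sigma))/P_n(n)$, which is $O(1)$ by Stirling's formula. The same holds for the second sample. Hence the second moment of the group's sum is at most a constant times its value in the Poisson model. That value is at most

$$\Big(\sum_x|e(\lambda_x)|\Big)^2+\sum_x\Big(\frac{\lambda_xA^2}n+h(\lambda_x)\Big)\lesssim A^2+V.$$

For the remaining symbol, (4) gives $\mathbb E\xi_{x_*}^2\le A^2+q^\mu$, and $q^\mu\le V$ because $\mu\le b\sqrt n$. Combining the three parts proves the first claim. The same comparison for first moments, with (3), proves the second. ∎

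## 3 Laguerre Functions and Representation of Unseen

**Hankel transform.** Let $J_k$ be the Bessel function of the first kind, and set

$$j_k(t,y)\triangleq(y/t)^{k/2}J_k(2\sqrt{ty}),\qquad \mathcal Hf(y)\triangleq\int_0^\infty f(t)j_0(t,y)\,dt,\qquad \mathcal Df\triangleq-(tf')'.$$

We use the following classical facts [13, 14]. The transform $\mathcal H$ is a unitary involution of $L^2(0,\infty)$. For each fixed integer $k\ge0$,

$$\partial_tj_k=-j_{k+1},\qquad\partial_yj_{k+1}=j_k,\qquad\mathcal D_tj_0=yj_0,\qquad|j_k|\lesssim(y/t)^{k/2}(ty)^{-1/4}. \tag{5}$$

Poisson probabilities and Laguerre polynomials are related by

$$\mathcal HP_i(t)=e^{-t}L_i(t),\qquad\sum_{i\ge0}P_i(\lambda)L_i(r)=j_0(r,\lambda). \tag{6}$$

The Laguerre functions $u_i(r)\triangleq e^{-r/2}L_i(r)$ are orthonormal on $(0,\infty)$, satisfy $|u_i|\le1$, and obey

$$(\mathcal D+r/4)\,u_i=(i+\tfrac12)\,u_i. \tag{7}$$

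**Representation.** Differentiating $h$ and using (6) gives

$$h'(\lambda)+h(\lambda)=bq^\mu P_{\mu-1}(b\lambda)=bq^\mu\,\mathcal HZ(b\lambda). \tag{8}$$

Let $W$ be bounded with compact support, and take the coefficients (1). Since $P_i'+P_i=P_{i-1}$, equations (6) and (8) yield

$$e'(\lambda)+e(\lambda)=bq^\mu\,\mathcal H(Z-W)(b\lambda),\qquad e(0)=0. \tag{9}$$

The bias is thus governed by the part of $Z$ that $W$ discards.

**Amplitude estimates.** The function $Z$ can oscillate, but its energy $Q$ varies regularly, uniformly in $\mu$.

**Lemma 2.**

*(a) On $(0,\infty)$, $Q$ is positive and nonincreasing, $te^{2t}Q(t)$ is nondecreasing, and $(t+\mu)Z(t)^2\le5Q(t)$.*

*(b) For $0\le s\le t$, we have $Q(t)\le3e^{-(t-s)/12}Q(s)$.*

*(c) For $1\le t\le\mu$, we have $Q(t)\asymp e^{-t}\sqrt{\mu/t}$. For $0<\varepsilon<1$ and $\mu\ge4/\varepsilon$, this extends to $1\le t\le(4-\varepsilon)\mu$, with constants depending on $\varepsilon$.*

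In particular, $Q(1)\asymp\sqrt\mu$. Moreover, a bounded shift of $t\ge1$ changes $\alpha_t$ and $\omega_t$ by bounded factors.

Write $Z_j\triangleq Z^{(j)}$ for $j\ge0$, and $Z_j(t)\triangleq-\int_t^\infty Z_{j+1}$ for $j=-1,-2$.

**Lemma 3.** *For each fixed $j\ge-2$ and all $t\ge1$, we have $|Z_j(t)|\lesssim\alpha_t\omega_t^{j-1}$. For $j\in\{-2,-1,0\}$, also $\int_t^\infty|Z_j|\lesssim\alpha_t\omega_t^{j-1}$.*

The last estimate will control the coefficients.

**Lemma 4.** *For all $i\ge0$ and $r\ge0$, we have $|r\,u_i'(r)|\le\sqrt{i+1/2}$.*

## 4 Estimator Construction and Error Analysis

We prove that the MSE of $\hat U_\mu$ satisfies

$$\mathrm{MSE}\lesssim\Gamma^5B^2+V, \tag{10}$$

which implies Theorem 1.

**Two simple cases.** If $\mu>b\log n$ or $\tau<6$, set $W=0$. By (3) and Lemma 1, the MSE is then $O(V^2+V)$. If $\mu>b\log n$, then $V\le nq^\mu\le1$. If $\tau<6$, then $Q(\tau)\asymp\sqrt\mu$, so $B\asymp nbq^\mu/\mu\ge V$. In both cases (10) holds.

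**Truncation.** From now on, $\mu\le b\log n$ and $\tau\ge6$. Put $T\triangleq\tau-5$, $\alpha\triangleq\alpha_T$ and $\omega\triangleq\omega_T$. By (2) and Lemma 2,

$$\omega\lesssim b,\qquad B\asymp nbq^\mu\alpha T^{-3/2}\omega^{-5/2}. \tag{11}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$K(t)\triangleq\chi(t-T)Z_{-2}(t)+\beta\chi'(t-T-2),\qquad W\triangleq Z-K'',$$

where $\beta$ is chosen so that

$$\int_0^\infty W(t)e^{bt/2}\,dt=0. \tag{12}$$

Then $W=Z$ on $[0,T]$, and $W=0$ beyond $T+3$. Together with (1), this defines $\hat U_\mu$.

**Lemma 5.** *There is a unique $\beta$ satisfying (12). For this $\beta$,*

$$\|K\|_1\lesssim\Gamma^{3/2}\alpha\omega^{-3},\qquad\|K''\|_1\lesssim\Gamma^{3/2}\alpha\omega^{-1},$$

$$\int_0^{T+3}|W(t)|\,e^{bt/2}\log\frac{T+3}t\,dt\lesssim\Gamma^{5/2}\,\frac\alpha T\,e^{b(T+3)/2}.$$

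**Bias analysis.** Let $y=b\lambda$, and define

$$g(\lambda)\triangleq q^\mu\int K''(t)j_1(t,y)\,dt=q^\mu\int K(t)j_3(t,y)\,dt.$$

The equality follows from two integrations by parts, since $K$ vanishes on $[0,T]$ and decays exponentially. Applying (5) and Lemma 5 to each expression gives

$$\frac{|g(\lambda)|}\lambda\lesssim\Gamma^{3/2}bq^\mu\alpha\,\min\big\{\omega^{-1}T^{-3/4}y^{-3/4},\ \omega^{-3}T^{-7/4}y^{1/4}\big\}.$$

The minimum is largest at $y=T\omega^2$, where it equals $T^{-3/2}\omega^{-5/2}$. By (11), $|g(\lambda)|\lesssim\Gamma^{3/2}B\lambda/n$.

By (5) and (9), $e'+e=g'$ and $e(0)=g(0)=0$. Hence $e(\lambda)=g(\lambda)-\int_0^\lambda e^{s-\lambda}g(s)\,ds$, and

$$|e(\lambda)|\lesssim\Gamma^{3/2}B\lambda/n. \tag{13}$$

**Coefficient bound.** Let $G(t)\triangleq\int_0^tW(s)e^{bs/2}ds$. By (12), $G$ vanishes for $t\ge T+3$. Integrating by parts,

$$s_i=bq^\mu\int G'(t)\,u_{i-1}(bt)\,dt=-bq^\mu\int G(t)\,b\,u_{i-1}'(bt)\,dt.$$

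Lemma 4, Fubini's theorem and Lemma 5 now give

$$|s_i|\le bq^\mu\sqrt i\int_0^{T+3}\frac{|G(t)|}t\,dt\lesssim\Gamma^{5/2}\sqrt i\;bq^\mu\,\frac\alpha T\,e^{b(T+3)/2}.$$

Since $e^{b(T+3)}=e^{-b}n/\log n$, we obtain from (2) and (11)

$$s_i^2\lesssim\Gamma^5\,\frac{iB^2}{n}\cdot\frac T{\log n}\cdot\omega^5e^{-b}\lesssim\Gamma^5\,\frac{iB^2}n. \tag{14}$$

By (13) and (14), Lemma 1 applies with $A\asymp\Gamma^{5/2}B$. This proves (10) and Theorem 1. ∎

## 5 Explicit Rates and the Limit of Prediction

Write $F\triangleq\mu^2Q(\tau)\tau^{-3/2}(\mu+\tau)^{-5/2}$, so that the first term of $\Psi$ is $q^{2\mu}F$. We claim that

$$\tau^{-5}e^{-2\tau}\lesssim F\lesssim e^{-\tau},\qquad\text{and}\qquad F\asymp\tau^{-2}e^{-\tau}\ \text{ if }\mu\ge\tau. \tag{15}$$

The last statement is Lemma 2(c). For $\mu<\tau$, Lemma 4 and $|u_{\mu-1}|\le1$ give $Q(\tau)\lesssim\tau e^{-\tau}$, which completes the upper bound. The lower bound follows from $Q(\tau)\ge\tau^{-1}e^{2-2\tau}Q(1)$ and $Q(1)\asymp\sqrt\mu$.

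**Proof of Corollary 1.** Suppose $\mu\le a\sqrt n$. Theorem 2, (2) and (15) give the lower bound. Since $\Gamma\le2\tau$ and $1/n\le e^{-\tau}$, Theorem 1 gives

$$\mathcal E^*\lesssim\tau^5e^{-\tau}e^{-\mu/(2b)}.$$

By (2), this implies the upper bound. If $\mu>a\sqrt n$, then $\mu\ge\log n$, and the zero estimator has NMSE at most $\sup_p\mathbb E_pU_\mu/m_\mu\le2q^\mu$ by (4). Part 1 follows, because bounded $\mu/a$ implies $\mu\le a\sqrt n$ for large $n$.

For part 2, Lemma 1 and Lemma 6 below give $\sup_p\mathbb E_pU_\mu\asymp V$. Also, $B^2/V^2=F\max\{1,\mu/b^2\}$. By Theorem 2, the minimax MSE divided by $V^2$ is at least of order $F+1/V$. By (15), it can vanish only if $\tau\to\infty$ and $V\to\infty$.

Conversely, suppose both limits hold. Then eventually $\mu\le b\log n$, so $\mu/b^2\le2\tau$. By (10) and (15), the ratio is $O(\tau^6e^{-\tau}+1/V)$, which tends to zero. Finally, $\tau\to\infty$ is equivalent to $a=o(\log n)$. ∎

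**Proof of Corollary 2.** The function $e^{2t}Q(t)$ is a polynomial of degree $2\mu-1$ that is positive on $[0,\infty)$. For fixed $\mu$, therefore, $F\asymp\tau^{2\mu-5}e^{-2\tau}$. This dominates the second term of $\Psi$ when $a\ge1+\eta$, which proves part 1. Part 2 follows from (15).

For part 3, it suffices to show that $\tau^{-1}\log Q(\tau)\to-1-I(\kappa)$. For $\kappa>1/4$, this is Lemma 2(c). For $\kappa<1/4$, the Plancherel–Rotach formula [13, Theorem 8.22.8] gives

$$\tau^{-1}\log\big(e^{-\tau}L^{(l)}_{\mu-1}(\tau)^2\big)\to-I(\kappa),\qquad l=0,1,$$

for the generalized Laguerre polynomials. The claim follows because $Z'=-e^{-t}L^{(1)}_{\mu-1}$. For $\kappa=1/4$, bound $Q(\tau)$ between $Q((1+\varepsilon)\tau)$ and $Q((1-\varepsilon)\tau)$, and let $\varepsilon\to0$. ∎

## Broader Impact

Studies of species, vocabulary or users often count a discovery only after several occurrences. Our results show that this requirement changes the attainable accuracy but does not divide the forecasting horizon by $\mu$. The guarantees are worst-case and assume i.i.d. sampling. We have not optimized the constants or tested the estimator numerically.

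# Supplementary Material

## A Proof of Lemma 2

Equation (7) gives

$$tZ''+(1+t)Z'+\mu Z=0. \tag{16}$$

**Part (a).** By (16), $Q'=-(1+2t)Z'^2$, so $-(2+1/t)Q\le Q'\le0$. Since $Q(0)=\mu$, positivity and both monotonicity claims follow.

Let $u=u_{\mu-1}$. For $t\ge4\mu$, equation (7) gives

$$(tuu')'=tu'^2+(t/4-\mu+\tfrac12)u^2\ge0.$$

As $tuu'\to0$ at infinity, $uu'\le0$ on this range. Since $Z'=e^{-t/2}(u'-u/2)$, we get

$$|Z|\le2|Z'|\qquad(t\ge4\mu). \tag{17}$$

The inequality $(t+\mu)Z^2\le5Q$ follows from (17) when $t\ge4\mu$, and is immediate otherwise.

**Part (b).** For every $t\geq 0$,

$$|tZZ'|\le2tZ'^2+\mu Z^2/2.$$

This follows from the arithmetic–geometric mean inequality for $t\le4\mu$, and from (17) for $t\ge4\mu$. Hence $\tilde Q\triangleq Q+tZZ'/4$ lies between $Q/2$ and $3Q/2$. By (16), $(tZZ')'=tZ'^2-tZZ'-\mu Z^2$. Therefore

$$\tilde Q'\le-\tfrac54tZ'^2-\tfrac18\mu Z^2\le-Q/8\le-\tilde Q/12.$$

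Integrating proves (b).

**Part (c).** Put $t=z^2$ and $w(z)\triangleq z^{1/2}u(z^2)$. By (7),

$$w''+\Lambda w=0,\qquad\Lambda\triangleq4\mu-2-t+\frac1{4t}.$$

Let $S\triangleq w'^2+\Lambda w^2$. Differentiating in $z$ gives $S'=\Lambda'w^2\le0$ and, where $\Lambda>0$, $(S/\Lambda)'=-\Lambda'w'^2/\Lambda^2\ge0$.

On $t_0\triangleq1/(2\mu)\le t\le\mu$, we have $\mu\le\Lambda\le5\mu$. So $S$ varies by a factor of at most $5$ there. With $c_t\triangleq\frac12+\frac1{4t}$, we also have $tc_t^2\lesssim\mu$ on this range, and thus

$$S=\sqrt t\,e^t\big(4t(Z'+c_tZ)^2+\Lambda Z^2\big)\asymp\sqrt t\,e^tQ(t).$$

It remains to estimate $Q(t_0)$. From $Q\le\mu$ we get $|Z|\le1$. Integrating $(te^tZ')'=-\mu e^tZ$ then gives $|Z'|\le\mu$. As $Z(0)=1$, we have $Z(t_0)\ge1/2$, and so $\mu/4\le Q(t_0)\le\mu$. Hence $S\asymp\sqrt\mu$, which is the claim.

If $t\le(4-\varepsilon)\mu$ and $\mu\ge4/\varepsilon$, the same argument applies with $\Lambda\ge\varepsilon\mu/2$. ∎

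## B Proof of Lemma 3

The case $j=1$ follows from the definition of $Q$, and the case $j=0$ from Lemma 2(a). Differentiating (16), or integrating it from infinity, gives

$$tZ_{j+2}+(1+j+t)Z_{j+1}+(\mu+j)Z_j=0\qquad(j\ge-2). \tag{18}$$

For $j\ge0$, this yields $|Z_{j+2}|\le(2+j)|Z_{j+1}|+(j+\omega_t^2)|Z_j|$. Induction covers all higher derivatives.

If $\mu\ge4t$, then $t/(\mu-2)\lesssim\omega_t^{-2}$. By (18),

$$|Z_j|\lesssim\omega_t^{-2}\big(|Z_{j+2}|+|Z_{j+1}|\big)\qquad(j=-1,-2),$$

which gives the pointwise bounds. If $\mu<4t$, then $\omega_s\asymp1$ for all $s\ge t$. The bounds then follow by integrating once and twice, since Lemma 2(b) gives $\alpha_s\lesssim\alpha_te^{-(s-t)/24}$.

For the integrals, combine this decay of $\alpha_s$ with $\omega_s^{-1}\le\omega_t^{-1}\sqrt{1+s-t}$, valid for $s\ge t\ge1$. ∎

## C Proof of Lemma 4

Write $u=u_i$ and $k=i+\frac12$, and let

$$E(r)\triangleq(ru')^2+r(k-r/4)u^2.$$

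By (7), $E'=(k-r/2)u^2$. As $E(0)=0$ and $\int u^2=1$, we have $E\le k$.

The function $(ru')^2$ vanishes at zero and at infinity. At its maximum, $0=(ru')'=(r/4-k)u$. At that point, $(ru')^2=E\le k$. ∎

## D Proof of Lemma 5

Let $\gamma\triangleq(a-1)/2=b/2-1$. For $0<t\le T$, Lemma 2(a) gives $Q(t)\le(T^2/t)e^{2(T-t)}\alpha^2$, and hence

$$|Z(t)|e^{bt/2}\lesssim\alpha e^{bT/2}\,\frac{Te^{-\gamma(T-t)}}{\sqrt{t(t+1)}}.$$

On $[T/2,T]$, the fraction is $O(e^{-\gamma(T-t)})$, and $\log\frac{T+3}t\lesssim(T-t+3)/T$. On $(0,T/2]$, the integral of the fraction is $O(T^{3/2}e^{-\gamma T/2})$, with or without the factor $\log\frac{T+3}t$. For fixed $k>0$, we have $T^ke^{-\gamma T/2}\lesssim\Gamma^k$. Consequently,

$$\int_0^T|Z|e^{bt/2}dt\lesssim\Gamma^{3/2}\alpha e^{bT/2},\qquad\int_0^T|Z|e^{bt/2}\log\frac{T+3}t\,dt\lesssim\Gamma^{5/2}\frac\alpha Te^{bT/2}. \tag{19}$$

Write $W=W_0-\beta\chi'''(t-T-2)$, where $W_0\triangleq\big((1-\chi(t-T))Z_{-2}\big)''$. The function $W_0$ equals $Z$ on $[0,T]$, is $O(\alpha)$ on $[T,T+1]$ by Lemma 3, and vanishes afterwards. Also,

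$$\int\chi'''(t-T-2)e^{bt/2}dt=\frac{b^2}4\int\chi'(t-T-2)e^{bt/2}dt\ge e^{b(T+2)/2}.$$

Thus (12) determines $\beta$ uniquely. By (19) and $\omega\lesssim b$,

$$|\beta|\lesssim\Gamma^{3/2}\alpha e^{-b/2}\lesssim\Gamma^{3/2}\alpha\omega^{-3}.$$

The bounds on $\|K\|_1$ and $\|K''\|_1$ now follow from Lemma 3. On $[T,T+3]$, we have $|W|\lesssim\Gamma^{3/2}\alpha$ and $\log\frac{T+3}t\le3/T$. Together with (19), this gives the last bound. ∎

## E Lower Bounds

Throughout this section, $\mu\le a\sqrt n$. The term $V$ comes from the randomness of the future sample. The term $B^2$ comes from two priors that the first sample cannot distinguish.

### E.1 Randomness of the Future Sample

**Lemma 6.** *There is a distribution $p$ for which $\mathbb EU_\mu\gtrsim V$ and $\mathbb E\,\mathrm{Var}(U_\mu\mid X^n)\gtrsim V$.*

*Proof.* Let $t\triangleq\mu/(n+m)\le1/4$ and $k\triangleq\lfloor1/(2t)\rfloor\ge1/(4t)$. Let $p$ have $k$ light symbols of mass $t$, and one heavy symbol with the remaining mass. Put

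$$\rho\triangleq\Pr(\mathrm{bin}(m,t)\ge\mu),\qquad\theta\triangleq(1-t)^n\rho.$$

We first show that $k\theta\gtrsim V$. Conditioning on a light symbol's total count gives

$$\theta\ge\sum_{\mu\le j\le\mu+\sqrt\mu}\Pr(\mathrm{bin}(n+m,t)=j)\;q^j\prod_{i<j}\Big(1-\frac i{a(n+m-i)}\Big).$$

This binomial has mean $\mu$, so each displayed probability is $\gtrsim\mu^{-1/2}$ by Stirling's formula. Since $j\le2a\sqrt n\le m/2$, the fractions in the product are at most $1/2$ and sum to at most $8$. The product is therefore at least $e^{-16}$. Finally, $q^l\ge1/4$ for $0\le l\le b$. Hence $\theta\gtrsim q^\mu\min\{1,b/\sqrt\mu\}$, and $\mathbb EU_\mu\ge k\theta\gtrsim V$.

Next we show that $1-\rho\ge1/6$. The variable $\xi\sim\mathrm{bin}(m,\mu/m)$ has median $\mu$, because its mean is an integer [9]. Also, $\Pr(\xi=\mu)\le2\Pr(\xi=\mu-1)$. Thus $\Pr(\xi<\mu)\ge1/6$, and $\xi$ stochastically dominates $\mathrm{bin}(m,t)$.

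For a light symbol $x$, expand $\mathbb 1_{M_x\ge\mu}$ in the orthonormal products

$$\prod_{l\in A}\frac{\mathbb 1_{Y_l=x}-t}{\sqrt{t(1-t)}},\qquad A\subseteq\{1,\dots,m\}.$$

The coefficients $c_A$ do not depend on $x$. The indicators of two distinct light symbols therefore have covariance $\sum_{A\ne\emptyset}c_A^2(-t/(1-t))^{|A|}$. Its absolute value is at most $\rho(1-\rho)t/(1-t)$.

Now $(k-1)t/(1-t)\le1/2$. So if $X^n$ contains the heavy symbol and misses exactly $k'$ light symbols,

$$\mathrm{Var}(U_\mu\mid X^n)\ge k'\rho(1-\rho)/2.$$

With probability at least $(1-t)^n/2$, a given light symbol is missed and the heavy one is seen. Taking expectations gives the lower bound $k\theta/24\gtrsim V$. ∎

### E.2 A Nearly Invisible Perturbation

Put $R\triangleq b\tau$ and $\pi(\lambda)\triangleq nR^{-2}(1+\lambda/R)^{-4}$. Then $\int_0^\infty\lambda\pi(\lambda)\,d\lambda=n/6$.

**Lemma 7.** *If $\mu\le b\log n$, there is an integrable real function $\nu$ on $(0,\infty)$ such that*

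$$\int\lambda|\nu|\lesssim n,\qquad\int h\nu\gtrsim B,\qquad\sum_{i\ge1}\frac{\big(\int P_i\,\nu\big)^2}{\pi(i+1)}\lesssim1.$$

*Proof.* In this proof, $\alpha=\alpha_\tau$ and $\omega=\omega_\tau$. By (2), $\omega\le2b$. Let $\zeta(t)\triangleq\chi'(t-\tau)$, and define

$$\varphi\triangleq\omega\zeta Z-\omega^{-1}(\zeta Z')',\qquad\nu_0(\lambda)\triangleq\mathcal H\varphi(b\lambda),$$

$$\nu\triangleq c_*(\nu_0-\nu_0'),\qquad c_*\triangleq\frac{nb}{(\tau\omega)^{3/2}\alpha}.$$

*Step 1: localization.* Say that a function has *size $M$* if it is a sum of boundedly many terms $g\,\omega^{1-j}Z_j$, where $j\ge0$ is bounded, $g$ is smooth and supported in $[\tau,\tau+1]$, and $|g^{(l)}|\le C_lM$ for each $l\ge0$. By Lemma 3, such a function is $O(M\alpha)$. The function $\varphi$ has size $1$.

Differentiation multiplies the size by $\omega$, and multiplication by $t$ multiplies it by $\tau$. The operator $\mathcal D-\mu$ multiplies it by only $\tau\omega$, because (18) gives

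$$(\mathcal D-\mu)(gZ_j)=g\big((j+t)Z_{j+1}+jZ_j\big)-2tg'Z_{j+1}+(\mathcal Dg)Z_j.$$

We apply these rules a bounded number of times, so all constants are absolute.

Let $f$ have size $M$. By (5), $(y-\mu)\mathcal Hf=\mathcal H(\mathcal D-\mu)f$. Cauchy–Schwarz with the weight $1+(y-\mu)^2/(\tau\omega)^2$, followed by unitarity of $\mathcal H$, yields

$$\|\mathcal Hf\|_1\lesssim\sqrt{\tau\omega}\,\Big(\|f\|_2+\frac{\|(\mathcal D-\mu)f\|_2}{\tau\omega}\Big)\lesssim\sqrt{\tau\omega}\,M\alpha. \tag{20}$$

*Step 2: mass.* We have $y\,\mathcal H\varphi=\mathcal H(\mathcal D\varphi)$. Since $y\,\partial_yj_0=t\,\partial_tj_0$, we also have $y\,(\mathcal H\varphi)'=-\mathcal H((t\varphi)')$. The functions $\mathcal D\varphi$ and $(t\varphi)'$ have sizes $\tau\omega^2$ and $\tau\omega$. By (20) and $\omega\le2b$,

$$\int\lambda|\nu|\,d\lambda\lesssim c_*\alpha\sqrt{\tau\omega}\,\Big(\frac{\tau\omega^2}{b^2}+\frac{\tau\omega}b\Big)\lesssim n.$$

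As $\nu$ is continuous on $[0,\infty)$, it is also integrable.

*Step 3: separation.* Integrate by parts, using $h(0)=0$. Equations (8) and (6) give

$$\int h\nu=c_*\int(h+h')\nu_0=c_*q^\mu\int\varphi Z=\frac{c_*q^\mu}\omega\int\zeta\,(\omega^2Z^2+Z'^2).$$

On $[\tau,\tau+1]$, we have $\omega^2Z^2+Z'^2\ge Q(t)/t\gtrsim\alpha^2$. Since $\zeta\ge0$ and $\int\zeta=1$,

$$\int h\nu\gtrsim c_*q^\mu\alpha^2/\omega=B.$$

*Step 4: effect on the observed counts.* Put $\tilde\varphi(r)\triangleq b^{-1}\varphi(r/b)e^{-r/2}$. For $i\ge1$, integration by parts and (6) give

$$\int P_i\nu=c_*\int P_{i-1}\nu_0=c_*\int\tilde\varphi\,u_{i-1}.$$

The function $\tilde\varphi$ is supported in $[R,R+b]\subseteq[R,2R]$. Since $\omega\le2b$, it and its first four derivatives are $O(b^{-1}\alpha e^{-r/2})$.

By (7), the operator $\mathcal A\triangleq\mathcal D+r/4+3/2$ has eigenvalue $i+1$ on $u_{i-1}$. On $[R,2R]$, the coefficients of $\mathcal A/R$ and their derivatives are bounded. Integration by parts and Bessel's inequality give

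$$\sum_{i\ge1}\Big(1+\frac{i+1}R\Big)^4\Big(\int\tilde\varphi\,u_{i-1}\Big)^2\le\big\|(1+\mathcal A/R)^2\tilde\varphi\big\|_2^2\lesssim\frac{\alpha^2e^{-R}}{b^2}.$$

Finally, $e^{-R}=e^{-b}(\log n)/n$. By (2), the sum in the lemma is at most a constant times

$$\frac{R^2}n\cdot\frac{c_*^2\alpha^2e^{-R}}{b^2}=\frac{b^2e^{-b}\log n}{\tau\omega^3}\le2b^3e^{-b}\lesssim1.\qquad∎$$

### E.3 Proof of Theorem 2

By Lemma 6, every estimator has worst-case MSE $\gtrsim V$. If $\mu>b\log n$, then $Q(\tau)\le Q(1)\lesssim\sqrt\mu$ gives

$$B^2/V\lesssim nq^\mu\max\{b/\mu,\ \mu^{-1/2}\}\le1,$$

and we are done. It remains to prove a lower bound of order $B^2$ when $\mu\le b\log n$ and $B^2\ge C_1V$, for a large absolute constant $C_1$.

**Two Poisson processes.** Take $\nu$ from Lemma 7 and a small absolute constant $\varepsilon>0$. Define the finite positive intensities

$$\pi_\pm\triangleq\varepsilon\,(\pi+|\nu|\pm\nu).$$

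Under hypothesis $\pm$, draw $\{\lambda_x\}$ from a Poisson process with intensity $\pi_\pm$. Give each point independent counts $N_x\sim\mathrm{Poi}(\lambda_x)$ and $M_x\sim\mathrm{Poi}(a\lambda_x)$.

By the marking theorem, the variables $\Phi_i$, $i\ge1$, are independent Poisson with means $\phi_i^\pm\triangleq\int P_i\pi_\pm$. As a function of $\lambda$, $P_i$ is a probability density with mean $i+1$. Since $\pi$ is convex, Jensen's inequality gives $\phi_i^\pm\ge\varepsilon\pi(i+1)$. The squared Hellinger distance between the two laws of $\Phi=(\Phi_i)_{i\ge1}$ is therefore at most

$$\sum_{i\ge1}\Big(\sqrt{\phi_i^+}-\sqrt{\phi_i^-}\Big)^2\le\varepsilon\sum_{i\ge1}\frac{(\int P_i\nu)^2}{\pi(i+1)}\lesssim\varepsilon.$$

Their total variation distance is thus $O(\sqrt\varepsilon)$.

The variable $U_\mu$ is Poisson with mean $\theta_\pm\triangleq\int h\pi_\pm$. By (3) and Lemma 7, $\theta_\pm\lesssim\varepsilon V$ and $D\triangleq\theta_+-\theta_-\gtrsim\varepsilon B$. Chebyshev's inequality gives

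$$\Pr\nolimits_\pm\big(|U_\mu-\theta_\pm|\ge D/4\big)\lesssim\frac1{\varepsilon C_1}. \tag{21}$$

**Fixed sample sizes.** Let $\sigma\triangleq\sum_x\lambda_x/n$, so that $\mathbb E\sigma\lesssim\varepsilon$. Choose $J$ so large that, under either hypothesis, the process has more than $J$ points with probability at most $\varepsilon$.

We turn each process into a prior on $\Delta$. If $\sigma\le1$ and there are at most $J$ points, give the points uniformly random distinct labels in $\{1,\dots,J\}$ and masses $\lambda_x/n$. Give symbol $0$ the remaining mass $1-\sigma$. Otherwise, put all the mass on symbol $0$. Then draw $X^n$ and $Y^m$ from this distribution, and let $\Phi$ count only the nonzero symbols.

For every $k$, the total variation distance between $\mathrm{bin}(k,\sigma)$ and $\mathrm{Poi}(k\sigma)$ is at most $\sigma$ [2]. Given their totals in the two samples, the counts of the nonzero symbols have the same law in both models. Symbol $0$ affects $U_\mu$ only if it is unseen, which has probability $\sigma^n\le\sigma$. The law of $(\Phi,U_\mu)$ is therefore within total variation $3\,\mathbb E\sigma+\varepsilon\lesssim\varepsilon$ of its law in the process model.

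Given $\Phi$, the sample $X^n$ is uniform over all compatible sequences, by symmetry in labels and positions. This conditional law is the same under both priors.

Now fix $\varepsilon$ small and then $C_1$ large. The two laws of $X^n$ are then within total variation $0.1$. By (21), under each prior, $|U_\mu-\theta_\pm|<D/4$ with probability at least $0.8$.

**Testing.** Given an estimator $\hat U$, guess the hypothesis whose mean $\theta_\pm$ is closer to $\hat U$. Under one of the two priors, this guess is wrong with probability at least $0.45$, and a wrong guess implies $|\hat U-\theta_\pm|\ge D/2$. Under that prior, $|\hat U-U_\mu|\ge D/4$ with probability at least $1/4$. The worst-case MSE is therefore at least $D^2/64\gtrsim B^2$.

In all cases, the worst-case MSE is $\gtrsim B^2+V\asymp m_\mu^2\Psi$. This proves Theorem 2. ∎
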